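\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\mathbf d}\newcommand{\bs}{\mathbf s}\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}\newcommand{\bW}{\mathbf W}\newcommand{\bL}{\mathbf L}
\newcommand{\bI}{\mathbf I}\newcommand{\Err}{\operatorname{Err}}

\title{Network-Optimal Last-Iterate Rates for\\ Decentralized Stochastic Subgradient Methods}
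\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of an average of $n$ convex Lipschitz functions over a network with spectral gap $1/\chi$. Wu, Yin, Dai, and Wang recently showed that a cooldown stepsize gives the last local iterate of the projected decentralized stochastic subgradient (PDSG) method the optimal dependence on the horizon $T$, with constants that grow with the network. We remove the network from the leading term. To do so, we add to PDSG one correction vector per node, whose memory is shortened as the stepsize cools down. Each iteration uses one subgradient and one communication round, and the output is not averaged. Once $T\gtrsim\sqrt\chi\log n$, the worst last local iterate has expected error $\cO(1/\sqrt T+\sqrt\chi/T)$ for convex objectives, and $\cO(1/T+\chi/T^2)$ when the aggregate objective is strongly convex. A variant for time-varying directed networks with doubly stochastic weights satisfies the same statements with $\chi^2$ in place of $\chi$. These rates match the known lower bounds in both $T$ and $\chi$. We also show that neither ingredient can be dropped. Methods built from convex mixing and subgradient steps lose a factor $\sqrt n$ on a ring, whatever their stepsizes. On every graph of diameter $D$, every decentralized extension of the subgradient method, whatever its correction, loses a factor $D^{1/4}$ if the horizon is unknown.
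\end{abstract}

\noindent\textbf{Key words.} decentralized optimization, stochastic subgradient method, last iterate, network independence, cooldown stepsize, time-varying networks

\noindent\textbf{MSC codes.} 90C15, 90C25, 90C60, 68W15

\section{Introduction}

In decentralized optimization, $n\ge2$ nodes each hold a private objective and exchange messages along the links of a network. We consider convex, possibly nonsmooth functions $f_i:\R^p\to\R$ and the problem
\begin{equation}\label{prob}
\min_{\bz\in\Omega}\;F(\bz):=\frac1n\sum_{i=1}^nf_i(\bz),
\end{equation}
where $\Omega$ is closed and convex. Let $\bz^*$ be a minimizer and $F^*=F(\bz^*)$. We write $G$ for the subgradient bound, $R$ for the initial distance to $\bz^*$, and $\chi$ for the inverse spectral gap of the network.

The basic algorithm for \eqref{prob} is the projected decentralized stochastic subgradient (PDSG) method \cite{NO,RNV}. It is the case $\bd_i^t=\mathbf0$ of
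\begin{equation}\label{update}
\bx_i^{t}=\cP_\Omega\Big[\sum_{j=1}^n\tilde W_{t,ij}\bx_j^{t-1}-\alpha_t\bg_i^t-\bd_i^t\Big],
\end{equation}
where $\tilde\bW_t$ is a mixing matrix and $\bg_i^t$ is a stochastic subgradient of $f_i$ at $\bx_i^{t-1}$.

What a node holds when the method stops is its last local iterate $\bx_i^T$. Wu, Yin, Dai, and Wang \cite{WYDW} proved that a horizon-dependent cooldown of the stepsize gives this point the rates $\cO(1/\sqrt T)$ and $\cO(1/T)$ for convex and strongly convex $F$. These rates are optimal in $T$. Their constants, however, involve a consensus bound of order at least $n\chi^2G^2$. The lower bound of Scaman et al.~\cite{SBBLM} is only of order
\[
\frac{GR}{\sqrt T}+\frac{GR\sqrt\chi}{T},
\]
in which the network affects a lower-order term. The methods designed to reach this bound \cite{LLZ,SBBLM} solve local proximal subproblems in an inner loop and return an average of their iterates.

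This leaves the following question: \emph{can the last local iterate of a single-loop subgradient method be optimal in the network as well as in the horizon, at every node, and what is needed to make it so?}

\paragraph{Contributions}
We show that it can, by combining a cooldown with a correction $\bd_i^t$ in \eqref{update}, and that both are needed.

First, for a fixed undirected network we take
\begin{equation}\label{corr-intro}
\bd_i^t=\theta_t\Big(\bd_i^{t-1}+\bx_i^{t-1}-\sum_{j}\tilde W_{ij}\bx_j^{t-1}\Big),
\end{equation}
which requires no additional communication. The choice $\theta_t=0$ gives PDSG, and $\theta_t=1$ gives the projected EXTRA recursion \cite{EXTRA,PGEXTRA}. We let the memory length $1/(1-\theta_t)$ shrink in proportion to the remaining time, while $\alpha_t$ decays quadratically. For $T\gtrsim\sqrt\chi\log n$, Theorems~\ref{thm-cvx} and~\ref{thm-sc} bound $\E[\max_iF(\bx_i^T)]-F^*$ by
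\begin{equation}\label{rates}
\cO\Big(\frac{GR}{\sqrt T}+\frac{GR\sqrt\chi}{T}\Big)
\qquad\text{and}\qquad
\cO\Big(\frac{G^2}{\mu T}+\frac{G^2\chi}{\mu T^2}\Big)
\end{equation}
for convex and $\mu$-strongly convex $F$, with absolute constants. The domain may be unbounded, and no individual $f_i$ has to be strongly convex. Thus, once also $T\ge\chi$, all nodes simultaneously have the centralized guarantee.

Second, the same argument covers time-varying directed networks with doubly stochastic weights, at the price of one more vector per node. The rates are \eqref{rates} with $\chi^2$ in place of $\chi$, matching the lower bounds of Kovalev et al.~\cite{KBGF}. Both cases follow from one bound for general slowly varying stepsizes (Theorem~\ref{thm-general}).

Third, we prove two impossibility results. Every method built from convex mixing and subgradient steps has error $\Omega(GR\sqrt{n/T})$ on a ring, whatever its stepsizes and however its output is averaged (Theorem~\ref{thm-nocorr}). Next, take any graph of diameter $D$ and any method that reduces to the subgradient method when all nodes hold the same data. If the horizon is known only up to a factor $\Lambda$, the method loses a factor of order $\min\{\sqrt\Lambda,D^{1/4}\}$, even with unlimited memory and messages (Theorem~\ref{thm-nocool}). A cooldown saves only a logarithmic factor on one machine, but on a network it saves a power of the diameter.

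\paragraph{Related work}
\textbf{Decentralized nonsmooth optimization.}
The classical analysis of distributed dual averaging has $\sqrt\chi$ in its leading term \cite{DAW}. Olshevsky \cite{Ol} proved asymptotic network independence of the distributed subgradient method for the suboptimal stepsizes $t^{-\beta}$, $\beta\in(1/2,1)$, and showed that it can fail for $\beta=1/2$. Optimal complexities for averaged outputs were obtained in \cite{LLZ,SBBLM} for fixed networks and in \cite{KBGF,DG} for time-varying ones. The exponents in \eqref{rates} are therefore known. What is new, to our knowledge, is that they are attained by the point produced by the last subgradient step, at all nodes, and without an inner loop. Table~\ref{tab} summarizes the convex case.

\begin{table}[t]
\centering\small
\caption{Convex guarantees for $\cO(T)$ subgradients and communication rounds per node, with $G=R=1$.}\label{tab}
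\begin{tabular}{lllll}
\toprule
Result & Network & Rate & Output & Inner loop?\\
\midrule
Duchi et al.~\cite{DAW} & fixed & $\sqrt{\chi/T}$, up to logs & time average & No\\
Scaman et al.~\cite{SBBLM} & fixed & $1/\sqrt T+\sqrt\chi/T$ & time and node average & Yes\\
Kovalev et al.~\cite{KBGF} & varying & $1/\sqrt T+\chi/T$ & time and node average & Yes\\
Wu et al.~\cite{WYDW} & fixed & $C(n,\chi)/\sqrt T$ & last local iterate & No\\
\midrule
Theorem~\ref{thm-cvx} & fixed & $1/\sqrt T+\sqrt\chi/T$ & last local iterate & No\\
Theorem~\ref{thm-cvx} & varying & $1/\sqrt T+\chi/T$ & last local iterate & No\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Nonergodic methods.}
The closest work is \cite{WYDW}; see also the full-space analysis in \cite{WYD}. A different route to nonergodic bounds builds the averaging into the recursion, so that the reported sequence is a running convex combination of another one \cite{Lan,NS,TZ}. Accelerated methods of this kind can be applied to a quadratic consensus penalty \cite{LFYL}, which also leads to a $\sqrt\chi/T$ communication term. In our fixed-network method the running average exists only in the proof. The buffer that we use for time-varying networks is an error-feedback device in the spirit of \cite{ADOM,KBGF}.

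\noindent\textbf{Centralized last-iterate convergence.}
Standard stepsizes lose a logarithmic factor \cite{SZ,HLPR}, which horizon-dependent schedules remove \cite{JNN,ZG}. Without the horizon, the optimal rate is $\Theta(\sqrt{\log T/T})$ \cite{KS}. We borrow from Zamani and Glineur \cite{ZG} the idea of comparing the iterates with a moving convex combination of the optimum and the past iterates. Our additional step is to pull this comparison point toward consensus and to choose $\theta_t$ so that the correction represents the gradient of a consensus penalty at that point.

\paragraph{Organization}
Section~\ref{sec-prelim} states the assumptions. Section~\ref{sec-general} defines the method and proves the bound for general stepsizes. Section~\ref{sec-cool} constructs the cooldown and derives the optimal rates. Section~\ref{sec-lower} contains the impossibility results, and Section~\ref{sec-concl} concludes. The one-step estimate for time-varying networks is proved in Appendix~\ref{app}.

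\paragraph{Notation}
For stacked vectors $\bv=[\bv_1;\ldots;\bv_n]$ we use the \emph{normalized} inner product $\langle\bv,\bw\rangle=n^{-1}\sum_i\bv_i^{\sf T}\bw_i$ and its norm. We identify $\bz\in\R^p$ with $\mathbf1\otimes\bz$, which preserves norms. Then $\bar\bv=n^{-1}\sum_i\bv_i$ and $\bv_\perp=\bv-\bar\bv$ are orthogonal. We put $f(\bv)=n^{-1}\sum_if_i(\bv_i)$, so that $f(\bz)=F(\bz)$. Finally, $\bW_t=\tilde\bW_t\otimes\bI_p$ and $\|\bv\|_{\mathbf A}^2=\langle\bv,\mathbf A\bv\rangle$.

\section{Preliminaries}\label{sec-prelim}

\begin{definition}[Mixing matrices]\label{def-mix}
Each $\tilde\bW_t$ is doubly stochastic, is supported on the links available in round $t$, and has diagonal entries at least $3/4$. For some $\sigma\in[1/2,1)$ and all $t$,
\[
\|\tilde\bW_t-n^{-1}\mathbf1\mathbf1^{\sf T}\|_2\le\sigma .
\]
We set $\chi=1/(1-\sigma)$. In the \emph{fixed case}, $\bW_t=\bW$ is constant and symmetric, and $\bL:=\bI-\bW$. In the \emph{time-varying case} nothing more is assumed.
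\end{definition}

The diagonal condition is harmless: replacing $\tilde\bW_t$ by $(3\bI+\tilde\bW_t)/4$ multiplies $\chi$ by at most $4$. The network enters the analysis through a time scale $\tau$, which may be any number satisfying
\begin{equation}\label{tau}
\tau\ge\sqrt\chi\quad\text{(fixed case)},\qquad\qquad\tau\ge3\chi\quad\text{(time-varying case)}.
\end{equation}

\begin{lemma}\label{lem-W}
For every $\bv\in\R^{np}$ the following hold.
\begin{itemize}
\item[I.] $\|\bW_t\bv_\perp\|^2+\|(\bI-\bW_t)\bv_\perp\|^2\le\sigma\|\bv_\perp\|^2$.
\item[II.] In the fixed case, $\frac12\|\bv\|^2\le\|\bv\|_\bW^2\le\|\bv\|^2$ and $\|\bv_\perp\|^2\le\tau^2\|\bv\|_\bL^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\bW_t=\frac34\bI+\frac14\bW'$, where $\bW'$ is doubly stochastic and hence has norm at most $1$. Then
\[
\|\bW_t\bv\|^2=\tfrac34\|\bv\|^2+\tfrac14\|\bW'\bv\|^2-\tfrac3{16}\|\bv-\bW'\bv\|^2\le\|\bv\|^2-3\|(\bI-\bW_t)\bv\|^2.
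\]
So the left side of I is at most $(\frac13+\frac23\sigma^2)\|\bv_\perp\|^2$, and $\frac13+\frac23\sigma^2\le\sigma$ on $[1/2,1]$. In the fixed case the eigenvalues of $\bW$ lie in $[1/2,1]$, and those on the zero-mean subspace are at most $\sigma$. This gives II.
\end{proof}

The starting point $\bx^0\in\Omega^n$ is deterministic and satisfies $\|\bx^0-\bz^*\|\le R$. Let $\mathcal F_t$ be generated by the oracle answers of iterations $1,\ldots,t$.

\begin{assum}\label{as}
Each $f_i$ is convex and $G_i$-Lipschitz on $\Omega$, where $n^{-1}\sum_iG_i^2\le G^2$. The oracle satisfies $\E[\bg_i^t\mid\mathcal F_{t-1}]\in\partial f_i(\bx_i^{t-1})$ and $\E[\|\bg_i^t\|^2\mid\mathcal F_{t-1}]\le G_i^2$. For some $\mu\ge0$,
\begin{equation}\label{growth}
F(\bz)-F^*\ge\tfrac\mu2\|\bz-\bz^*\|^2\qquad\text{for all }\bz\in\Omega.
\end{equation}
\end{assum}

Condition \eqref{growth} always holds with $\mu=0$, and it holds with $\mu>0$ when $F$ is $\mu$-strongly convex on $\Omega$. By Cauchy--Schwarz, $f$ is $G$-Lipschitz on $\Omega^n$ and $F$ is $G$-Lipschitz on $\Omega$. All random vectors below are square integrable, by induction on $t$.

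\begin{lemma}\label{lem-step}
Let $\bx^t$ be given by \eqref{update}, and let $\bw\in\Omega^n$ be $\mathcal F_{t-1}$-measurable and square integrable. Then
\[
\alpha_t\E[f(\bx^t)-f(\bw)]\le\E\Big[\langle\bW_t\bx^{t-1}-\bx^t-\bd^t,\bx^t-\bw\rangle+\tfrac14\|\bx^t-\bx^{t-1}\|^2\Big]+4\alpha_t^2G^2.
\]
\end{lemma}
\begin{proof}
Unbiasedness gives $\E[f(\bx^{t-1})-f(\bw)]\le\E\langle\bg^t,\bx^{t-1}-\bw\rangle$. Hence
\[
\E[f(\bx^t)-f(\bw)]\le\E\big[\langle\bg^t,\bx^t-\bw\rangle+(G+\|\bg^t\|)\|\bx^t-\bx^{t-1}\|\big].
\]
The projection gives $\alpha_t\langle\bg^t,\bx^t-\bw\rangle\le\langle\bW_t\bx^{t-1}-\bx^t-\bd^t,\bx^t-\bw\rangle$. Conclude with Young's inequality and $\E(G+\|\bg^t\|)^2\le4G^2$.
\end{proof}

\section{Last-iterate bounds with general stepsizes}\label{sec-general}

The method is specified by two positive sequences indexed by $0\le t\le T$: the stepsizes $\alpha_t$ and the forgetting rates $c_t$. We require
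\begin{equation}\label{C}\tag{C}
c_t\le\frac1{4\tau},\qquad\mu\alpha_t\le c_t,\qquad
\Big|\ln\frac{\alpha_t}{\alpha_{t-1}}\Big|+\Big|\ln\frac{c_t}{c_{t-1}}\Big|\le\frac{c_t}2\quad(t\ge1).
\end{equation}
Thus the parameters vary slowly on the time scale $1/c_t$, and this scale is never shorter than that of the network. Note that $c_t\le1/4$. Set
\[
\theta_t=(1-c_t)^2\,c_{t-1}/c_t\in(0,1).
\]
\emph{Corrected PDSG} is the iteration \eqref{update} with the following correction. In the fixed case,
\begin{equation}\label{corr-fixed}
\bd^1=\mathbf0,\qquad\bd^t=\theta_t\big(\bd^{t-1}+\bL\bx^{t-1}\big)\quad(t\ge2),
\end{equation}
which is \eqref{corr-intro}. In the time-varying case, $\bd^0=\bs^0=\mathbf0$ and
\begin{equation}\label{corr-tv}
\bd^t=\theta_t\big(\bd^{t-1}+(\bI-\bW_t)\bs^{t-1}\big),\qquad\bs^t=\theta_t\bW_t\bs^{t-1}+\tau^{-2}\bx^t.
\end{equation}
Here $\bs^{t-1}$ is sent in the same round as $\bx^{t-1}$. It is a discounted sum of mixed iterates and is used only to form $\bd^t$. In both cases the output is $\bx^T$.

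The analysis uses two sequences that the nodes never compute. With $a_t=\mu\alpha_t/4\le c_t/4$, let $\bu^0=\bz^*$ and
\begin{equation}\label{uv}
\bv^t=(1-c_t)\bu^{t-1}+(c_t-a_t)\bar\bu^{t-1}+a_t\bz^*,\qquad\bu^t=(1-c_t)\bv^t+c_t\bx^t.
\end{equation}
Both lie in $\Omega^n$, and $\bv^t$ is $\mathcal F_{t-1}$-measurable. The next lemma explains the choice of $\theta_t$.

\begin{lemma}\label{lem-id}
For $t\ge1$, we have $\bd^t+\bL\bx^t=\bL\bu^t/c_t$ in the fixed case, and $\bd^t+\bs^t_\perp=\bu_\perp^t/(\tau^2c_t)$ in the time-varying case.
\end{lemma}
\begin{proof}
By \eqref{uv},
\begin{equation}\label{uperp}
\bv_\perp^t=(1-c_t)\bu_\perp^{t-1},\qquad\bu_\perp^t=(1-c_t)^2\bu_\perp^{t-1}+c_t\bx_\perp^t.
\end{equation}
Hence $\bu_\perp^t/c_t=\theta_t\bu_\perp^{t-1}/c_{t-1}+\bx_\perp^t$, with $\bu_\perp^0=\mathbf0$. Multiplying by $\bL$ and comparing with \eqref{corr-fixed} proves the first identity by induction. Since $\bW_t$ is doubly stochastic, \eqref{corr-tv} gives $\bd^t+\bs_\perp^t=\theta_t(\bd^{t-1}+\bs_\perp^{t-1})+\tau^{-2}\bx_\perp^t$. This proves the second identity in the same way.
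\end{proof}

Write $\epsilon_t=\alpha_tc_t$, $A_t=c_t/\alpha_t$, $r_t=a_t/2$, and
\[
\phi_t=f(\bu^t)-F^*,\qquad\bar\phi_t=F(\bar\bu^t)-F^*.
\]
Then $0\le\bar\phi_t\le\phi_t+G\|\bu_\perp^t\|$, although $\phi_t$ may be negative. In the fixed case define
\[
\Pi_t=\|\bu^t\|_\bL^2,\qquad N_t=\|\bx^t-\bu^t\|_\bW^2.
\]
In the time-varying case define
\[
\Pi_t=\tau^{-2}\|\bu_\perp^t\|^2,\qquad N_t=\|\bar\bx^t-\bar\bu^t\|^2+\sigma Q_t,\qquad Q_t=\|\bx_\perp^t\|^2+8\chi^2\|\bs_\perp^t\|^2.
\]
By Lemma~\ref{lem-W}.II and $\sigma\ge1/2$, in both cases
\begin{equation}\label{coercive}
\|\bu_\perp^t\|^2\le\tau^2\Pi_t,\qquad\|\bx^t-\bar\bu^t\|^2\le4N_t+2\tau^2\Pi_t,\qquad N_0\le R^2.
\end{equation}
The Lyapunov function is
\[
V_t=\E\Big[\phi_t+\frac{\Pi_t}{2\epsilon_t}+\frac{A_t}2e^{2c_t}N_t\Big].
\]

\begin{lemma}\label{lem-main}
Under Assumption~\ref{as} and condition \eqref{C}, for $1\le t\le T$,
\begin{equation}\label{main-step}
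V_t\le\E\Big[(1-r_t)\phi_{t-1}+2c_tG\|\bu_\perp^{t-1}\|+\Big(1-\frac32c_t\Big)\frac{\Pi_{t-1}}{2\epsilon_t}+(1+c_t)\frac{A_t}2N_{t-1}\Big]+4\epsilon_tG^2.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $t$ from $\alpha,c,a,r,\epsilon,A$, and $\bv$. Two estimates are common to both cases. By convexity and $a=2r$,
\begin{equation}\label{fv}
\begin{aligned}
f(\bv)-F^*&\le(1-c)\phi_{t-1}+(c-a)\bar\phi_{t-1}\\
&=(1-r)\phi_{t-1}+(c-r)(\bar\phi_{t-1}-\phi_{t-1})-r\bar\phi_{t-1}\\
&\le(1-r)\phi_{t-1}+cG\|\bu_\perp^{t-1}\|-r\bar\phi_{t-1}.
\end{aligned}
\end{equation}
By \eqref{growth},
\begin{equation}\label{absorb}
\frac A2\Big(1+\frac1c\Big)a^2\|\bar\bu^{t-1}-\bz^*\|^2=\frac{(1+c)a}4\cdot\frac\mu2\|\bar\bu^{t-1}-\bz^*\|^2\le r\bar\phi_{t-1}.
\end{equation}

We now treat the fixed case; the time-varying case is in Appendix~\ref{app}. By Lemma~\ref{lem-id},
\[
\bW\bx^{t-1}-\bx^t-\bd^t=\bW(\bx^{t-1}-\bx^t)-\bL\bu^t/c.
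\]
We take the inner product of each term with $\bx^t-\bv=(\bu^t-\bv)/c$. The three-point identity and Lemma~\ref{lem-W}.II give
\[
\langle\bW(\bx^{t-1}-\bx^t),\bx^t-\bv\rangle+\tfrac14\|\bx^t-\bx^{t-1}\|^2\le\tfrac12\|\bx^{t-1}-\bv\|_\bW^2-\tfrac12\|\bx^t-\bv\|_\bW^2.
\]
Moreover, by \eqref{uperp},
\[
\langle\bL\bu^t,\bu^t-\bv\rangle\ge\tfrac12\big(\|\bu^t\|_\bL^2-\|\bv\|_\bL^2\big)=\tfrac12\big(\Pi_t-(1-c)^2\Pi_{t-1}\big).
\]
Apply Lemma~\ref{lem-step} with $\bw=\bv$ and multiply by $A$, noting that $A/c^2=1/\epsilon$. We have $f(\bu^t)\le f(\bv)+c(f(\bx^t)-f(\bv))$ and $\|\bx^t-\bv\|_\bW^2=N_t/(1-c)^2\ge e^{2c}N_t$. Therefore
\begin{equation}\label{pre}
V_t\le\E\Big[f(\bv)-F^*+(1-c)^2\frac{\Pi_{t-1}}{2\epsilon}+\frac A2\|\bx^{t-1}-\bv\|_\bW^2\Big]+4\epsilon G^2.
\end{equation}
The decomposition $\bu^{t-1}-\bv=c\,\bu_\perp^{t-1}+a(\bar\bu^{t-1}-\bz^*)$ is orthogonal. Young's inequality thus gives
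\[
\|\bx^{t-1}-\bv\|_\bW^2\le(1+c)N_{t-1}+\Big(1+\frac1c\Big)\Big(c^2\|\bu_\perp^{t-1}\|^2+a^2\|\bar\bu^{t-1}-\bz^*\|^2\Big).
\]
By \eqref{coercive} and $c\tau\le1/4$,
\[
\frac A2\Big(1+\frac1c\Big)c^2\|\bu_\perp^{t-1}\|^2\le\frac{c(1+c)}{16}\cdot\frac{\Pi_{t-1}}{2\epsilon}.
\]
Finally, $(1-c)^2+c(1+c)/16\le1-\frac32c$ for $c\le1/4$. Substituting these bounds, \eqref{fv}, and \eqref{absorb} into \eqref{pre} proves \eqref{main-step}.
\end{proof}

We measure the error either on average over the nodes or at the worst node:
\[
\Err_1(\bx)=\frac1n\sum_{i=1}^nF(\bx_i)-F^*,\qquad\Err_n(\bx)=\max_{1\le i\le n}F(\bx_i)-F^*.
\]
Both evaluate the aggregate objective at unaveraged local points.

\begin{theorem}\label{thm-general}
Suppose Assumption~\ref{as} and condition \eqref{C} hold, and let $\Gamma_t=\prod_{k=t+1}^T(1-\mu\alpha_k/8)$. For $\nu\in\{1,n\}$, corrected PDSG satisfies
\begin{equation}\label{general}
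\E\,\Err_\nu(\bx^T)\le\Gamma_0\frac{c_0R^2}{\alpha_0}+4G^2\sum_{t=1}^T\Gamma_t\,\alpha_tc_t\,(1+\tau^2c_t)+3\nu G^2\frac{\alpha_T}{c_T}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{coercive} and Young's inequality,
\[
2c_tG\|\bu_\perp^{t-1}\|\le\frac{c_t\Pi_{t-1}}{4\epsilon_t}+4c_t\epsilon_t\tau^2G^2.
\]
After this substitution, the coefficient of $\Pi_{t-1}$ in \eqref{main-step} is $(1-c_t)/(2\epsilon_t)$. Condition \eqref{C} gives $1-r_t\ge e^{-c_t/4}$ and $c_{t-1}\ge e^{-1/8}c_t\ge\frac78c_t$. It also shows that $\epsilon_t$ and $A_t$ change by a factor at most $e^{c_t/2}$ in step $t$. Hence
\[
\frac{1-c_t}{\epsilon_t}\le\frac{e^{-c_t/2}}{\epsilon_{t-1}}\le\frac{1-r_t}{\epsilon_{t-1}},\qquad
(1+c_t)A_t\le e^{3c_t/2}A_{t-1}\le(1-r_t)e^{2c_{t-1}}A_{t-1}.
\]
It follows that
\[
V_t\le(1-r_t)V_{t-1}+4G^2\epsilon_t(1+\tau^2c_t).
\]
Since $\phi_0=\Pi_0=0$ and $e^{2c_0}\le2$, we have $V_0\le A_0R^2$. Unrolling the recursion bounds $V_T$ by the first two terms of \eqref{general}.

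It remains to pass from $\bu^T$ to $\bx^T$. Lipschitz continuity gives
\[
\Err_\nu(\bx^T)\le\phi_T+G\|\bu_\perp^T\|+\sqrt\nu\,G\|\bx^T-\bar\bu^T\|.
\]
Using \eqref{coercive} and $A_T\epsilon_T\tau^2=c_T^2\tau^2\le1$, we obtain
\begin{align*}
G\|\bu_\perp^T\|&\le\frac{\Pi_T}{4\epsilon_T}+\epsilon_T\tau^2G^2\le\frac{\Pi_T}{4\epsilon_T}+\frac{G^2}{A_T},\\
\sqrt\nu\,G\|\bx^T-\bar\bu^T\|&\le\frac{A_T}8\|\bx^T-\bar\bu^T\|^2+\frac{2\nu G^2}{A_T}\le\frac{A_T}2N_T+\frac{\Pi_T}{4\epsilon_T}+\frac{2\nu G^2}{A_T}.
\end{align*}
Thus $\E\,\Err_\nu(\bx^T)\le V_T+3\nu G^2/A_T$.
\end{proof}

\begin{remark}
In the sum in \eqref{general}, the network factor $\tau^2$ carries an extra factor $c_t$. To exploit this, $c_t$ should be of order $1/T$ while the stepsize is large. The last term requires $\alpha_T/c_T$ to be small. A cooldown meets both demands.
\end{remark}

\section{A cooldown for network-optimal last-iterate rates}\label{sec-cool}

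Fix integers $T_0\ge1$ and $H\ge0$, and put $B=T_0+32\tau$. The \emph{cooldown starting from $\alpha_0$} is
\begin{equation}\label{cool}
j_t=\max\{T_0-t,0\}+32\tau,\qquad c_t=\frac8{j_t},\qquad\alpha_t=\alpha_0\exp\Big(-\frac14\sum_{k=1}^tc_k\Big)
\end{equation}
for $0\le t\le T_0+H$. The stepsize decays roughly quadratically for $T_0$ iterations and then geometrically for $H$ iterations. We require
\begin{equation}\label{tail}
\nu\,\frac{32\tau}B\,e^{-H/(16\tau)}\le1.
\end{equation}
For $\nu=1$ this holds with $H=0$. For $\nu=n$ it holds if $H\ge16\tau\ln n$, and also with $H=0$ once $T_0\ge32n\tau$.

\begin{lemma}\label{lem-cool}
If $\mu\alpha_0\le8/B$, the schedule \eqref{cool} satisfies \eqref{C}. If \eqref{tail} holds and $T=T_0+H$, then
\[
4\sum_{t=1}^T\alpha_tc_t(1+\tau^2c_t)+3\nu\frac{\alpha_T}{c_T}\le16\alpha_0\Big(1+\frac{40\tau^2}B\Big).
\]
\end{lemma}
\begin{proof}
The sequence $c_t$ increases from $8/B$ to $1/(4\tau)$, and $\alpha_t$ decreases. Also $\ln(\alpha_{t-1}/\alpha_t)=c_t/4$ and $\ln(c_t/c_{t-1})=\ln(j_{t-1}/j_t)\le1/j_t=c_t/8$. This proves \eqref{C}. The last inequality also gives $e^{-c_t/4}\le(j_t/j_{t-1})^2$, so $\alpha_t\le\alpha_0(j_t/B)^2$.

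Since $\alpha_tc_t\le4(\alpha_{t-1}-\alpha_t)$, we have $\sum_{t>k}\alpha_tc_t\le4\alpha_k$ for every $k$. In particular $\sum_{t\ge1}\alpha_tc_t\le4\alpha_0$. Splitting the next sum at $T_0$ gives
\[
\sum_{t=1}^T\alpha_tc_t^2\le\frac{64\alpha_0T_0}{B^2}+\frac{\alpha_{T_0}}\tau\le\frac{64\alpha_0(T_0+16\tau)}{B^2}\le\frac{64\alpha_0}B.
\]
Finally, by \eqref{tail},
\[
3\nu\frac{\alpha_T}{c_T}\le12\nu\tau\alpha_0\Big(\frac{32\tau}B\Big)^2e^{-H/(16\tau)}\le\frac{384\alpha_0\tau^2}B.
\]
Adding the three contributions proves the claim.
\end{proof}

\subsection{Convex objectives}

\begin{theorem}\label{thm-cvx}
Suppose Assumption~\ref{as} and \eqref{tail} hold. Run corrected PDSG for $T=T_0+H$ iterations with the cooldown \eqref{cool} starting from $\alpha_0=R/\big(G\sqrt{2(B+40\tau^2)}\big)$. Then
\[
\E\,\Err_\nu(\bx^T)\le\frac{23\,GR}{\sqrt{T_0}}+\frac{144\,GR\,\tau}{T_0}.
\]
In particular, with $H=\lceil16\tau\ln n\rceil$ and any $T\ge2H$,
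\[
\E\Big[\max_iF(\bx_i^T)\Big]-F^*=\cO\Big(\frac{GR}{\sqrt T}+\frac{GR\,\tau}T\Big).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm-general} with $\mu=0$, and then Lemma~\ref{lem-cool}:
\[
\E\,\Err_\nu(\bx^T)\le\frac{8R^2}{\alpha_0B}+\frac{16\alpha_0G^2(B+40\tau^2)}B=16\sqrt2\,GR\,\frac{\sqrt{B+40\tau^2}}B.
\]
Now use $\sqrt{B+40\tau^2}\le\sqrt B+\sqrt{40}\,\tau$ and $B\ge T_0$.
\end{proof}

\subsection{Strongly convex objectives}

When $\mu>0$, the cooldown is preceded by a phase with stepsizes of order $1/(\mu t)$:
\begin{equation}\label{phase1}
k_t=t+96\tau,\qquad c_t=\frac{24}{k_t},\qquad\alpha_t=\frac{c_t}\mu,\qquad0\le t\le3T_0.
\end{equation}
This phase ends with $c_{3T_0}=8/B$, which is the initial forgetting rate in \eqref{cool}.

\begin{theorem}\label{thm-sc}
Suppose Assumption~\ref{as} holds with $\mu>0$, and \eqref{tail} holds. Run corrected PDSG for $T=4T_0+H$ iterations, using \eqref{phase1} followed by the cooldown starting from $8/(\mu B)$. Then
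\[
\E\,\Err_\nu(\bx^T)\le\frac{900\,G^2}{\mu T_0}+\frac{16000\,G^2\tau^2}{\mu T_0^2}.
\]
In particular, if $16\tau\ln n\le H\le T/2$, then
\[
\E\Big[\max_iF(\bx_i^T)\Big]-F^*=\cO\Big(\frac{G^2}{\mu T}+\frac{G^2\tau^2}{\mu T^2}\Big).
\]
\end{theorem}
\begin{proof}
Condition \eqref{C} holds in the first phase because $2\ln(k_t/k_{t-1})\le4/k_t\le c_t/2$. It holds in the second phase by Lemma~\ref{lem-cool}. By \eqref{growth} and Lipschitz continuity, every point of $\Omega$ is within $2G/\mu$ of $\bz^*$, so we may take $R=2G/\mu$.

In the first phase, $1-\mu\alpha_t/8=1-3/k_t\le(k_{t-1}/k_t)^3$. Hence $\Gamma_t\le(k_t/(3B))^3$ for $t\le3T_0$. The first term of \eqref{general} is therefore at most
\[
\mu R^2\Big(\frac{32\tau}B\Big)^3\le\frac{4096\,G^2\tau^2}{\mu B^2}.
\]
The first phase contributes at most
\[
\frac{4G^2}{\mu(3B)^3}\sum_{t=1}^{3T_0}\big(24^2k_t+24^3\tau^2\big)\le\frac{G^2}\mu\Big(\frac{768}B+\frac{6144\,\tau^2}{B^2}\Big).
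\]
By Lemma~\ref{lem-cool} and $\Gamma_t\le1$, the remaining terms total at most $(G^2/\mu)(128/B+5120\,\tau^2/B^2)$. Add the three bounds and use $B\ge T_0$.
\end{proof}

\begin{remark}[Optimality]
Taking $\tau=\sqrt\chi$ gives \eqref{rates}, and taking $\tau=3\chi$ gives its time-varying counterpart. We recall the matching lower bounds. They hold in high dimension for linear-span methods with exact subgradients and unit computation and communication times.

For every $\gamma\in(0,1]$, \cite[Theorem 3]{SBBLM} gives a fixed network of normalized eigengap $\gamma\asymp1/\chi$ on which the error at time $t$ is at least
\[
\frac{GR}{108}\Big(\frac1{(1+2t\sqrt\gamma)^2}+\frac1{1+t}\Big)^{1/2}.
\]
For every $\chi$, \cite[Theorems 1 and 2]{KBGF} give time-varying networks on which accuracy $\varepsilon$ takes time $\Omega(\chi GR/\varepsilon+G^2R^2/\varepsilon^2)$. With the regularizer $\frac\mu2\|\bz\|^2$, it takes time $\Omega(\chi G/\sqrt{\mu\varepsilon}+G^2/(\mu\varepsilon))$. The regularized problem satisfies Assumption~\ref{as} on the ball of radius $G/\mu$, with constant $2G$. The strongly convex bound for fixed networks, with $\sqrt\chi$ in place of $\chi$, is recorded in \cite[Table 2]{KBGF} as an extension of \cite{SBBLM}.
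\end{remark}

\begin{remark}[The burn-in]
For the worst node, a burn-in of order $\log n$ cannot be avoided. On a bounded-degree expander $\chi=\cO(1)$, but a node needs $\Omega(\log n)$ rounds to hear from half of the network. Until then it cannot tell whether the other half holds $Gz$ or $-Gz$ on $[-R,R]$.
\end{remark}

\begin{remark}[Unknown network]
Since \eqref{tau} only bounds $\tau$ from below, one may take $\tau=\sqrt T$ and $H\approx T/2$. No parameter then depends on the network. The errors are $\cO(GR/\sqrt T)$ and $\cO(G^2/(\mu T))$ at all nodes as soon as $T\gtrsim\chi+\log^2n$ in the fixed case, or $T\gtrsim\chi^2+\log^2n$ in the time-varying case.
\end{remark}

\section{Necessity of the correction and of the cooldown}\label{sec-lower}

In this section the graph is fixed and undirected, and all nodes start from the same point. Each oracle is a deterministic map $\bz\mapsto\bg_i(\bz)\in\partial f_i(\bz)$. The constructions use the classical maximum-of-coordinates function \cite{NY} as a building block.

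\subsection{Methods without a correction}

In a \emph{convex-mixing method}, each node stores a set of points of $\Omega$, initially only the starting point. In a communication round it may copy any points stored by its neighbors. Between rounds, node $i$ may perform the following operation any number of times. It picks stored points $\bz,\bz'$ and numbers $\lambda\in[1/3,1]$ and $\alpha\ge0$ by any rule, and it stores
\begin{equation}\label{op}
\cP_\Omega\big[\lambda\bz+(1-\lambda)\bz'-\alpha\bg_i(\bz)\big].
\end{equation}
The choice $\alpha=0$ yields all convex combinations. The class therefore contains PDSG with any node-dependent or adaptive stepsizes and any time-varying stochastic weights with diagonal at least $1/3$. It also allows local steps and time averaging.

\begin{theorem}\label{thm-nocorr}
Suppose the graph has two sets of at least $n/4$ nodes at distance at least $d\ge1$. For every $T\ge d$ there is an instance with constants $G$ and $R$ such that every point $\bz$ stored by a convex-mixing method with $T$ communication rounds satisfies
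\[
F(\bz)-F^*\ge\frac{GR}{30}\sqrt{\frac dT}.
\]
The same holds for every convex combination of such points across nodes. On a ring with $4\mid n$, one may take $d=n/4$.
\end{theorem}
\begin{proof}
Call the two sets $\mathcal V_+$ and $\mathcal V_-$. Let $m=\lceil8+16T/d\rceil\le25T/d$ and $b=R/\sqrt m$. On $\Omega=[0,b]^m\times[-4b,4b]$, give the nodes of $\mathcal V_\pm$ the function
\[
f_\pm(\by,w)=\frac G{\sqrt2}\max\Big\{0,\;b-\min_jy_j\mp w\Big\},
\]
and give all other nodes the zero function. Where $f_\pm>0$, the oracle returns $-\frac G{\sqrt2}(\be_j,\pm1)$ for a minimizing index $j$. Elsewhere it returns $\mathbf0$. The starting point is the origin. The point $(b\mathbf1,0)$ is optimal, with $F^*=0$, and lies at distance $R$. Moreover,
\begin{equation}\label{Flow}
F(\by,w)\ge\tfrac14(f_++f_-)(\by,w)\ge\frac G{2\sqrt2}\Big(b-\min_jy_j\Big).
\end{equation}

Let $\psi_i=\max\{-1,\,1-2\operatorname{dist}(i,\mathcal V_+)/d\}$. Then $\psi_i=\pm1$ on $\mathcal V_\pm$, and $\psi$ changes by at most $2/d$ along an edge. Define the linear function $\Phi_i(\by,w)=\sum_jy_j-\psi_iw$. We claim that after $t$ rounds every point stored at node $i$ has $\Phi_i\le8bt/d$.

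Copying a point across an edge changes its value by at most $(2/d)\cdot4b$. Convex combinations preserve the bound, and this covers \eqref{op} when $\bg_i(\bz)=\mathbf0$. Now let $i\in\mathcal V_+$ and $\bg_i(\bz)\ne\mathbf0$. The last coordinate of $\bz$ is then less than $b$, so that of $\lambda\bz+(1-\lambda)\bz'$ is at most $3b$. Put $h=\alpha G/\sqrt2$. The projected step raises one $y_j$ by at most $\min\{h,b\}$ and raises $w$ by at least $\min\{h,b\}$. Hence it does not increase $\Phi_i$. The case $i\in\mathcal V_-$ is symmetric, and the claim follows.

Every stored point, and every convex combination of stored points, thus satisfies $\sum_jy_j\le4b+8bT/d\le mb/2$. So $\min_jy_j\le b/2$, and \eqref{Flow} gives $F-F^*\ge Gb/(4\sqrt2)\ge\frac{GR}{30}\sqrt{d/T}$.
\end{proof}

\subsection{Methods without a cooldown}

We now allow arbitrary corrections. In iteration $t$ of a \emph{local method}, each node queries its oracle at $\bx_i^{t-1}$, exchanges arbitrary messages with its neighbors, and computes $\bx_i^t\in\Omega$ deterministically. The nodes know the graph and have unlimited memory.

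We say that the method \emph{follows the stepsizes} $\{\alpha_t\}\subset(0,\infty)$ if, whenever all nodes hold the same function and the same oracle $\bg$, their iterates satisfy $\bx_i^t=\cP_\Omega[\bx_i^{t-1}-\alpha_t\bg(\bx_i^{t-1})]$. The stepsizes may depend on the graph, $G$, and $R$, but not otherwise on the instance. PDSG, EXTRA, gradient tracking, and corrected PDSG are all of this form.

Let $\cE_t$ be the supremum of $\max_iF(\bx_i^t)-F^*$ over all instances, of any dimension, with $G$-Lipschitz convex $f_i$ and initial distance at most $R$.

\begin{lemma}\label{lem-lower}
Let $G=R=1$, let the graph have diameter $D\ge3$, and put $k=\lfloor(D-1)/2\rfloor$. Every local method that follows $\{\alpha_t\}$ satisfies
\begin{align}
\cE_t&\ge\frac1{8\sqrt k}\sum_{l=t-k+1}^t\alpha_l&&\text{for }t\ge k,\label{low1}\\
\cE_{T'}&\ge\frac12\bigg(4T+1+16\Big(\sum_{l=T+1}^{T'}\alpha_l\Big)^2\bigg)^{-1/2}&&\text{for }0\le T\le T',\ T'\ge1.\label{low2}
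\end{align}
\end{lemma}
\begin{proof}
The balls of radius $k$ around two nodes at distance $D$ are disjoint. One of them, say $\mathcal B$ with center $i$, contains at most $n/2$ nodes. Choose $\eta\in(0,1/2]$ with $\eta\sum_{l\le t}\alpha_l<1$, and set $w_j=1-\eta\sum_{l\le j}\alpha_l$. On $\Omega=\R^k\times[0,1]$, with starting point $(\mathbf0,1)$, consider
\[
h_1(\by,w)=\tfrac12\max\{0,y_1,\ldots,y_k\}+\eta w,\qquad h_2(\by,w)=\tfrac12\|\by\|+\eta w.
\]
Both functions are $1$-Lipschitz, are nonnegative on $\Omega$, and vanish at the origin.

The oracle for $h_2$ returns $(\mathbf0,\eta)$ when $\by=\mathbf0$. The oracle for $h_1$ returns $(\mathbf0,\eta)$ in two situations: when $\max_jy_j<0$, and when $\by=\mathbf0$ and $w>w_{t-k}$. Otherwise it returns $(\be_j/2,\eta)$, where $j$ is the smallest index of a largest coordinate of $\by$.

Suppose first that all nodes hold $h_1$. The common iterate is $(\mathbf0,w_l)$ for $l\le t-k$. The next $k$ iterations use $\be_1,\ldots,\be_k$ in turn, so at time $t$
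\begin{equation}\label{ynorm}
\|\by\|=\frac12\Big(\sum_{l=t-k+1}^t\alpha_l^2\Big)^{1/2}\ge\frac1{2\sqrt k}\sum_{l=t-k+1}^t\alpha_l.
\end{equation}
Now give $h_2$ to the nodes outside $\mathcal B$. All oracle answers in the first $t-k$ iterations are unchanged. By induction on $l=0,\ldots,k$, the nodes within distance $k-l$ of $i$ have the same state in both runs after iteration $t-k+l$. Hence $\bx_i^t$ still satisfies \eqref{ynorm}. In the second run $F^*=0$ and $F(\by,w)\ge\|\by\|/4$, which proves \eqref{low1}.

For \eqref{low2}, let $S=\sum_{l=T+1}^{T'}\alpha_l$, $m=4T+\lceil16S^2\rceil$, and $b=m^{-1/2}$. Give every node the function $b-\min_jz_j$ on $[0,b]^m$, with an oracle returning some $-\be_j$, and start at the origin. Step $l$ raises the sum of the coordinates by at most $\min\{b,\alpha_l\}$. At time $T'$ this sum is at most $Tb+S\le mb/2$. The error is therefore at least $b/2$.
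\end{proof}

\begin{theorem}\label{thm-nocool}
Consider any connected graph of diameter $D\ge3$ and any local method that follows a stepsize sequence. For all integers $T\ge D$ and $\Lambda\ge1$, there is a time $t\in[T,\Lambda T]$ with
\[
\cE_t\ge\frac{\min\{\sqrt\Lambda,\,D^{1/4}\}}{20}\cdot\frac{GR}{\sqrt t}.
\]
\end{theorem}
\begin{proof}
By scaling, assume $G=R=1$. Let $T'=\Lambda T$ and $K=\max_{T\le t\le T'}\sqrt t\,\cE_t$. Cover $(T,T']$ by the windows of length $k$ that end at the times $t_j=T'-jk>T$, $j\ge0$. These windows lie in $(0,T']$. By \eqref{low1},
\[
\sum_{l=T+1}^{T'}\alpha_l\le8\sqrt k\,K\sum_jt_j^{-1/2}\le\frac{8K}{\sqrt k}\int_0^{T'}\frac{ds}{\sqrt s}=16K\sqrt{\frac{T'}k}.
\]
Combining this with \eqref{low2} and $\cE_{T'}\le K/\sqrt{T'}$ gives
\[
\frac{T'}{4K^2}\le5T+\frac{4096K^2T'}k.
\]
One of the two terms on the right is at least half of the left side. Thus $K^2\ge\Lambda/40$ or $K^4\ge k/2^{15}\ge D/2^{17}$. Either alternative proves the claim.
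\end{proof}

\begin{remark}
For $\Lambda\le\sqrt D$ and $T\gtrsim\chi+\log^2n$, Theorem~\ref{thm-nocool} is sharp up to a constant. Indeed, the bound of Theorem~\ref{thm-cvx} remains valid when $H$ is increased, so it holds at all times $t\ge T$. In this range, nothing is better than cooling down for the earliest possible horizon.
\end{remark}

\begin{remark}
Knowing the horizon does not help unless the stepsize is actually cooled. Let $\{\alpha_t\}$ be nonincreasing with $\sum_{t\le T}\alpha_t\le2T\alpha_T$, as for constant stepsizes and for $\alpha/\sqrt t$. For $G=R=1$ and $T\ge D$, Lemma~\ref{lem-lower} gives
\[
\cE_T\ge\max\Big\{\frac{\sqrt k\,\alpha_T}8,\ \frac1{2\sqrt{1+64T^2\alpha_T^2}}\Big\}=\Omega\Big(\frac{D^{1/4}}{\sqrt T}\Big),
\]
however the scale of the stepsizes is tuned.
\end{remark}

\section{Conclusion}\label{sec-concl}

A single-loop stochastic subgradient method can deliver, at every node, a last iterate whose error is optimal in both the horizon and the spectral gap. This holds on fixed and on time-varying networks, for convex and for strongly convex aggregate objectives. It requires a correction and a cooldown together, since either one alone leaves a polynomial network factor in the leading term.

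Our constants are not optimized, and two questions remain open. We do not know whether the exponent $1/4$ in Theorem~\ref{thm-nocool} is sharp when $\Lambda>\sqrt D$. Also, the time-varying result assumes doubly stochastic weights that contract in every round, as in \cite{KBGF}. It does not cover column-stochastic weights or networks that are connected only over windows of several rounds.

\appendix
\section{Proof of Lemma~\ref{lem-main} in the time-varying case}\label{app}

We keep the abbreviations of the proof of Lemma~\ref{lem-main} and put $\delta=1-\sigma=1/\chi$. We apply Lemma~\ref{lem-step} with the consensus point $\bw=\bar\bv$. Let
\[
J=2\langle\bW_t\bx^{t-1}-\bx^t-\bd^t,\bx^t-\bar\bv\rangle+\tfrac12\|\bx^t-\bx^{t-1}\|^2,
\]
so that
\begin{equation}\label{A0}
c\,\E[f(\bx^t)-F(\bar\bv)]\le\frac A2\E J+4\epsilon G^2.
\end{equation}

\emph{The mixing term.} We have
\begin{align*}
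2\langle\bW_t\bx^{t-1}-\bx^t,\bx^t-\bar\bv\rangle&=\|\bW_t\bx^{t-1}-\bar\bv\|^2-\|\bx^t-\bar\bv\|^2-\|\bx^t-\bW_t\bx^{t-1}\|^2,\\
\tfrac12\|\bx^t-\bx^{t-1}\|^2&\le\|\bx^t-\bW_t\bx^{t-1}\|^2+\|(\bI-\bW_t)\bx_\perp^{t-1}\|^2.
\end{align*}
Split the norms into their mean and zero-mean parts. By Lemma~\ref{lem-W}.I, the sum of the two left sides is at most
\begin{equation}\label{A1}
\|\bar\bx^{t-1}-\bar\bv\|^2-\|\bar\bx^t-\bar\bv\|^2+\sigma\|\bx_\perp^{t-1}\|^2-\|\bx_\perp^t\|^2.
\end{equation}

\emph{The correction term.} By Lemma~\ref{lem-id} and \eqref{uperp},
\begin{equation}\label{A2}
\begin{aligned}
-2\langle\bd^t,\bx^t-\bar\bv\rangle&=-\frac2{\tau^2c^2}\big\langle\bu_\perp^t,\bu_\perp^t-(1-c)^2\bu_\perp^{t-1}\big\rangle+2\langle\bs_\perp^t,\bx_\perp^t\rangle\\
&\le\frac{(1-c)^4\Pi_{t-1}-\Pi_t}{c^2}+\frac4\delta\|\bs_\perp^t\|^2+\frac\delta4\|\bx_\perp^t\|^2.
\end{aligned}
\end{equation}

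\emph{The buffer.} Since $\theta_t\le1$, \eqref{corr-tv} gives $\|\bs_\perp^t\|\le\sigma\|\bs_\perp^{t-1}\|+\tau^{-2}\|\bx_\perp^t\|$. Convexity of the square then gives $\|\bs_\perp^t\|^2\le\sigma\|\bs_\perp^{t-1}\|^2+\|\bx_\perp^t\|^2/(\delta\tau^4)$. As $\tau\ge3/\delta$ and $8/81\le1/4$,
\begin{equation}\label{A3}
0\le\frac8{\delta^2}\big(\sigma\|\bs_\perp^{t-1}\|^2-\|\bs_\perp^t\|^2\big)+\frac\delta4\|\bx_\perp^t\|^2.
\end{equation}

Adding \eqref{A1}, \eqref{A2}, and \eqref{A3} yields
\[
J\le\|\bar\bx^{t-1}-\bar\bv\|^2+\sigma Q_{t-1}-\|\bar\bx^t-\bar\bv\|^2-\Big(1-\frac\delta2\Big)Q_t+\frac{(1-c)^4\Pi_{t-1}-\Pi_t}{c^2}.
\]
Because $c\le\delta/12$, we have $1-\delta/2\ge\sigma e^{\delta/2}\ge\sigma e^{2c}$. Also $\|\bar\bx^t-\bar\bv\|^2=\|\bar\bx^t-\bar\bu^t\|^2/(1-c)^2$. Hence the two negative squared terms sum to at most $-e^{2c}N_t$. Next, apply Young's inequality to $\bar\bx^{t-1}-\bar\bv=(\bar\bx^{t-1}-\bar\bu^{t-1})+a(\bar\bu^{t-1}-\bz^*)$ and use \eqref{absorb}. Since $(1-c)^4\le1-\frac32c$, we obtain
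\begin{equation}\label{A4}
\frac A2J\le(1+c)\frac A2N_{t-1}+r\bar\phi_{t-1}+\Big(1-\frac32c\Big)\frac{\Pi_{t-1}}{2\epsilon}-\frac A2e^{2c}N_t-\frac{\Pi_t}{2\epsilon}.
\end{equation}
Finally, convexity and $F(\bar\bv)\le f(\bv)+G\|\bu_\perp^{t-1}\|$ give
\[
\phi_t\le f(\bv)-F^*+cG\|\bu_\perp^{t-1}\|+c\big(f(\bx^t)-F(\bar\bv)\big).
\]
Take expectations and insert \eqref{fv}, \eqref{A0}, and \eqref{A4}. The terms $\pm r\bar\phi_{t-1}$ cancel, and \eqref{main-step} follows. \qed

\begin{thebibliography}{99}\small
\bibitem{DG} M.~Divilkovskiy and A.~Gasnikov, \emph{Stochastic decentralized optimization of non-smooth convex and convex-concave problems over time-varying networks}, arXiv:2508.09029, 2025.
\bibitem{DAW} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright, \emph{Dual averaging for distributed optimization: Convergence analysis and network scaling}, IEEE Trans. Automat. Control, 57 (2012), pp.~592--606.
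\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa, \emph{Tight analyses for non-smooth stochastic gradient descent}, in Proc. COLT, 2019.
\bibitem{JNN} P.~Jain, D.~Nagaraj, and P.~Netrapalli, \emph{Making the last iterate of SGD information theoretically optimal}, SIAM J. Optim., 31 (2021).
\bibitem{KS} G.~Kornowski and O.~Shamir, \emph{Gradient descent's last iterate is often (slightly) suboptimal}, arXiv:2604.13870, 2026.
\bibitem{KBGF} D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov, \emph{Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks}, arXiv:2405.18031, 2024.
\bibitem{ADOM} D.~Kovalev, E.~Shulgin, P.~Richt\'arik, A.~Rogozin, and A.~Gasnikov, \emph{ADOM: Accelerated decentralized optimization method for time-varying networks}, in Proc. ICML, 2021.
\bibitem{Lan} G.~Lan, \emph{An optimal method for stochastic composite optimization}, Math. Program., 133 (2012).
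\bibitem{LLZ} G.~Lan, S.~Lee, and Y.~Zhou, \emph{Communication-efficient algorithms for decentralized and stochastic optimization}, Math. Program., 180 (2020).
\bibitem{LFYL} H.~Li, C.~Fang, W.~Yin, and Z.~Lin, \emph{Decentralized accelerated gradient methods with increasing penalty parameters}, IEEE Trans. Signal Process., 68 (2020).
\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, \emph{Distributed subgradient methods for multi-agent optimization}, IEEE Trans. Automat. Control, 54 (2009), pp.~48--61.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NS} Yu.~Nesterov and V.~Shikhman, \emph{Quasi-monotone subgradient methods for nonsmooth convex minimization}, J. Optim. Theory Appl., 165 (2015).
\bibitem{Ol} A.~Olshevsky, \emph{Asymptotic network independence and step-size for a distributed subgradient method}, J. Mach. Learn. Res., 23 (2022); arXiv:2003.06739.
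\bibitem{RNV} S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, \emph{Distributed stochastic subgradient projection algorithms for convex optimization}, J. Optim. Theory Appl., 147 (2010).
\bibitem{SBBLM} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, \emph{Optimal algorithms for non-smooth distributed optimization in networks}, in Proc. NeurIPS, 2018; arXiv:1806.00291.
\bibitem{SZ} O.~Shamir and T.~Zhang, \emph{Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes}, in Proc. ICML, 2013.
\bibitem{EXTRA} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, \emph{EXTRA: An exact first-order algorithm for decentralized consensus optimization}, SIAM J. Optim., 25 (2015), pp.~944--966.
\bibitem{PGEXTRA} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, \emph{A proximal gradient algorithm for decentralized composite optimization}, IEEE Trans. Signal Process., 63 (2015).
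\bibitem{TZ} Q.~Tran-Dinh and Y.~Zhu, \emph{Non-stationary first-order primal-dual algorithms with faster convergence rates}, arXiv:1903.05282, 2019.
\bibitem{WYD} H.~Wu, C.~Yin, and Y.~Dai, \emph{Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods}, arXiv:2612.01916, 2026.
\bibitem{WYDW} H.~Wu, C.~Yin, Y.~Dai, and L.~Wang, \emph{Optimal last-iterate rates for the projected decentralized stochastic subgradient method}, arXiv:2611.11992, 2026.
\bibitem{ZG} M.~Zamani and F.~Glineur, \emph{Exact convergence rate of the last iterate in subgradient methods}, arXiv:2307.11134, 2023.
\end{thebibliography}
\end{document}
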